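# Sequence lengths for phylogeny estimation by least squares: Necessity and sufficiency of exponential weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lacey and Chang traced the slow convergence of Neighbor-Joining to the many large distance estimates that carry no information. The classical remedy is to give such estimates small weights in a least squares fit. We determine exactly when this remedy works. We consider the two-state symmetric model with edge lengths in a fixed interval $[f,g]$, the usual correction of undefined distances, and the exact least squares tree with nonnegative edge lengths. The weights may be any positive, continuous, nonincreasing function $w$ of the estimated distance. We prove that the method is fast-converging if and only if $-\ln w(t)$ is of order $t$ for large $t$. For $w(t)=t^{-P}$, the worst-case sequence length for $n$ taxa is $\exp(\Theta(n))$ when $0\le P<4$, which includes ordinary least squares and the Fitch–Margoliash method. It is $\exp(\Theta(n^{4/P}))$ when $P>4$. For inverse-variance weights it is $\Theta(n^4)$ up to the Kesten–Stigum threshold, and $\Theta(n^{2+8g/\ln 2})$ beyond it.

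*Key words:* phylogeny reconstruction, distance methods, weighted least squares, Fitch–Margoliash, sequence lengths, fast-converging

## 1 Introduction

Sequences of length $L$ measure evolutionary distances only up to about $\frac14\ln L$. In a large tree most pairs of taxa may lie beyond this horizon, and their estimated distances are then essentially noise. A method is *fast-converging* [1,2] if it nevertheless recovers every tree, with edge lengths in a fixed range, from sequences of length polynomial in the number of taxa $n$.

For Neighbor-Joining (NJ), Atteson [3] showed that exponential length suffices. Lacey and Chang [4] showed that, on a caterpillar tree with polynomial length sequences, the signal-to-noise ratio of a comparison made in the first step tends to zero. Under an additional distributional assumption they concluded that NJ is not fast-converging. They attributed this to the accumulated influence of imprecise distances, and suggested that the difficulty is a general one.

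Their diagnosis raises a question: how strongly must large distances be discounted to restore fast convergence? Discounting is as old as distance-based phylogenetics. Cavalli-Sforza and Edwards [5] fitted trees by ordinary least squares. Fitch and Margoliash [6] divided each squared residual by the squared distance, and Beyer *et al.* [7] divided by the distance. Later methods used the sampling variance, which grows exponentially with distance [8,9].

The existing theory does not answer the question. Fast convergence is known for methods designed for the purpose [1,2,10,11] and for maximum likelihood [12]. Guarantees for classical distance criteria usually take the form of a safety radius [3,13], which requires every estimated distance to be accurate. To our knowledge, none of the classical least squares methods has been proved either to be fast-converging or not to be.

We answer the question for all positive, continuous, nonincreasing weight functions, in the two-state model and with nonnegative fitted edge lengths. Fast convergence holds exactly when the weights decay at an exponential rate (Theorem 5). Both slower and faster decay destroy it. For the standard weights we also obtain matching bounds (Theorem 6), where $g$ is the largest permitted edge length:

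| Weight $w(t)$ | Worst-case sequence length |
|---|---|
| $t^{-P}$ with $0\le P<4$, including [5,6,7] | $\exp(\Theta(n))$ |
| $t^{-P}$ with $P>4$ | $\exp(\Theta(n^{4/P}))$ |
| inverse variance | $\Theta\big(n^{\max(4,\;2+8g/\ln2)}\big)$ |

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Background

### 2.1 Distance estimates and the Cavender–Farris model

Let $T$ be an unrooted binary tree with $n$ labelled leaves and edge lengths in $[f,g]$, where $0<f\le g$ are fixed. Write $d_{ij}$ for the length of the path between leaves $i$ and $j$, and $\tau_{ij}$ for its number of edges.

At each of $L$ independent sites, one vertex receives a uniform state in $\{-1,1\}$. The state changes independently across each edge $e$ with probability $\frac12(1-e^{-2d_e})$, where $d_e$ is the length of $e$. If $\sigma_i(l)$ is the state of leaf $i$ at site $l$, then
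$$\hat\theta_{ij}=\frac1L\sum_{l=1}^L\sigma_i(l)\sigma_j(l)\quad\text{has mean}\quad\theta_{ij}=e^{-2d_{ij}}.$$
This mean equals the noise level $L^{-1/2}$ when $d_{ij}$ reaches the *horizon*
$$M=\tfrac14\ln L .$$

Put $\hat d_{ij}=-\frac12\ln\hat\theta_{ij}$ if $\hat\theta_{ij}>0$, and $\hat d_{ij}=d^\star$ otherwise. The correction $d^\star$ may be any nonrandom number in $[M,2M]$, for example the value $\frac12\ln(L/2)$ used in [4]. Thus $0\le\hat d_{ij}\le2M$.

### 2.2 Weighted least squares

A *weight function* is a continuous nonincreasing function $w:(0,\infty)\to(0,\infty)$. Set $w_{ij}=w(\hat d_{ij})$, with an arbitrary positive value if $\hat d_{ij}=0$. The method minimizes
$$Q(x)=\sum_{i<j}w_{ij}(x_{ij}-\hat d_{ij})^2$$
over all *tree metrics* $x$, meaning the path lengths of binary trees with nonnegative edge lengths. Zero lengths are allowed, so nonbinary trees are included. The large-sample variance of $\hat d_{ij}$ is $(e^{4d_{ij}}-1)/(4L)$, so the inverse-variance weight is $w(t)=1/(e^{4t}-1)$.

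The method *succeeds* if the topology of $T$ is the only topology attaining the minimum. For $\alpha\in(0,1)$, let $L^*(n)$ be the least $L_0$ such that the method succeeds with probability at least $1-\alpha$ for every $T$ and every $L\ge L_0$. Fast convergence means that $L^*(n)=n^{O(1)}$ as $n\to\infty$, for all $f,g,\alpha$.

### 2.3 The caterpillar tree and its folds

The caterpillar $C_n$ has a *spine* $v_1,\dots,v_n$ whose endpoints are leaves $1$ and $n$. Every other leaf $i$ is joined to $v_i$ by a *leg*. All edges have length $g$, so $d_{ij}=g(|i-j|+2)$ for distinct $i,j\notin\{1,n\}$.

Fix an integer $q\ge2$, put $b=\lfloor n/q\rfloor$, and call $v_b,v_{2b},\dots,v_{(q-1)b}$ the *hinges*. Lay the spine along a line, reversing direction at each hinge, and hang each leg from the resulting point of the line. This defines a tree metric $y$, the *$q$-fold* of the caterpillar. Its diameter is $O(n/q)$, and $y_{ij}=d_{ij}$ unless a hinge lies strictly between $v_i$ and $v_j$.

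### 2.4 Method of analysis

The following heuristic guides the proofs. When $n$ is much larger than $M$, about $n^2$ pairs in $C_n$ have true distance of order $n$ and estimated distance of order $M$. They contribute about $n^4w(M)$ to $Q(d)$. Folding removes most of this contribution, at a cost per hinge of about
$$I(M)=\int_f^M t^3w(t)\,dt .$$
We should therefore compare $n^4w(M)$ with $I(M)$.

This comparison alone does not prove failure, because the true topology could accommodate the distant pairs by shrinking its spine. The main work in the lower bound is to show that a shrunken caterpillar is never optimal.

### 2.5 Modelling details

Throughout, $L\ge n$ and $u=w(M)$. Some intermediate results use the condition
$$w(t)\le A\,e^{4(M-t)}\,w(M)\qquad(f\le t\le M),\tag{R}$$
where $A\ge1$ is a constant. It holds for all $L$, with a single $A$, when $w(t)=t^{-P}$. It also holds when $w(t)\asymp e^{-\lambda t}$ on $[f,\infty)$ with $0<\lambda\le4$, where $\asymp$ means equality up to constant factors. The characterization in Theorem 5 does not assume (R).

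The letters $c,C$ denote positive constants that may depend on $w,f,g,A$ and may change from line to line. Statements are for sufficiently large $n$, and $o(1)$ terms are uniform in $L$.

## 3 Results

### 3.1 Derivation of an upper bound for the probability of failure

Deep edges are seen only by distant pairs, which have small weights. However, there are many such pairs. The balance between these effects is measured by
$$\kappa_n=\min_{2\le t\le t_n}2^t\,w(gt+1),\qquad t_n=2\log_2n+7 .$$

**Theorem 1** *Assume (R) and $gt_n\le M-\ln\ln n$. For every $T$, the probability of failure is at most*
$$\frac1n+C\,\frac{n^2(n^2+M^2)\,w(M)}{\kappa_n}.$$

### 3.2 Derivation of lower bounds for the probability of failure

The next theorem makes the comparison of Section 2.4 rigorous.

**Theorem 2** *For every $\beta>0$ there is $K=K(w,f,g,A,\beta)$ such that the following holds for large $n$. If $L\ge n$ satisfies (R) and*
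$$n^4w(M)\ge K\,I(M),$$
*then the method fails on $C_n$ with probability at least $1-\beta$.*

With exponential weights and long edges, folding is cheaper at a hinge that is far from all leaves.

**Theorem 3** *Let $w(t)\asymp e^{-\lambda t}$ on $[f,\infty)$, with $0<\lambda\le4$ and $\lambda g>\ln2$. For every $\beta>0$ there is $c_1>0$ such that, for each large $n$, the method fails on some $n$-taxa tree with probability at least $1-\beta$ when*
$$L=\big\lfloor c_1n^{8/\lambda+8g/\ln2}\big\rfloor .$$

Weights that decay too quickly fail for a different reason. The method gives up a true edge, seen only by lightly weighted pairs, in order to fit the sampling error in heavily weighted pairs.

**Theorem 4** *Suppose that $\limsup_{t\to\infty}-\ln w(t)/t=\infty$. For every sufficiently large integer $k$ there is a sequence of trees, with $n\to\infty$, on which the probability of failure with $L=n^k$ tends to $1$.*

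### 3.3 Relationship between the upper and lower bounds

These bounds lead to the two main results. Both hold for every choice of $0<f\le g$ and $\alpha\in(0,1)$, and their constants may depend on $\alpha$.

**Theorem 5** *For any weight function $w$, we have $L^*(n)=n^{O(1)}$ if and only if*
$$0<\liminf_{t\to\infty}\frac{-\ln w(t)}t\le\limsup_{t\to\infty}\frac{-\ln w(t)}t<\infty .$$

**Theorem 6** *(i) Let $w(t)=t^{-P}$. Then $\ln L^*(n)\asymp n$ if $0\le P<4$, and $\ln L^*(n)\asymp n^{4/P}$ if $P>4$. If $P=4$, then $cn(\ln n)^{-1/4}\le\ln L^*(n)\le Cn$.*

*(ii) Let $w(t)\asymp e^{-\lambda t}$ on $[f,\infty)$, with $0<\lambda\le4$. Then*
$$L^*(n)\asymp n^\gamma,\qquad\gamma=\max\Big(\frac{16}\lambda,\ \frac8\lambda+\frac{8g}{\ln2}\Big).$$

Inverse-variance weights have $\lambda=4$. Their exponent equals $4$ exactly when $2e^{-4g}\ge1$, that is, up to the Kesten–Stigum threshold for ancestral state reconstruction.

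## 4 Discussion

The vulnerability that Lacey and Chang found in a greedy algorithm is also present in exact least squares optimization. By Theorem 2, the Fitch–Margoliash method fails on the caterpillar with probability tending to $1$ at every polynomial length $L\ge n$. Its weights leave the requirement exponential in $n$, and no higher power of the distance makes it polynomial.

Inverse-variance weights do give fast convergence, without discarding any distances and without knowledge of $f$ or $g$. They are still far from optimal. Below the Kesten–Stigum threshold they need order $n^4$ sites, while maximum likelihood needs only order $\ln n$ when edge lengths are discretized [12].

These are worst-case results for the two-state model, and typical trees may need much shorter sequences. They concern the exact optimum, and least squares tree fitting is NP-hard in general [14]. The lower bounds use the nonnegativity of the fitted lengths. They do not cover weights that depend on the candidate tree or that use covariances between distances. For $P=4$, a factor $(\ln n)^{1/4}$ remains between our bounds on $\ln L^*(n)$.

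## A Proofs of the Upper and Lower Bounds

Call a pair of leaves *near* if $d_{ij}\le M-\ln\ln n$, and *remote* otherwise. Let $G$ be the event that $|\hat\theta_{ij}-\theta_{ij}|\le\eta$ for all pairs, where $\eta=\sqrt{6\ln n/L}$. Write $w^-(t)=w(\max(f,t-1))$.

Theorem 1 rests on Lemmas 7, 8 and 9.

**Lemma 7** *We have $P(G)\ge1-1/n$, and the following hold on $G$.*

*(i) Near pairs satisfy $|\hat d_{ij}-d_{ij}|\le\eta/\theta_{ij}=o(1)$.*

*(ii) Remote pairs satisfy $|\hat\theta_{ij}|\le2(\ln n)^2/\sqrt L$, and hence $\hat d_{ij}\ge M/2$.*

*(iii) All pairs satisfy $\hat d_{ij}\ge f$. Under (R), they also satisfy $w_{ij}\le Au(1+L\hat\theta_{ij}^2)$.*

**Proof of Lemma 7** By Hoeffding's inequality, each pair violates the defining bound with probability at most $2n^{-3}$. This gives the bound on $P(G)$.

A pair is near exactly when $\theta_{ij}\ge(\ln n)^2/\sqrt L$. Part (i) follows because $|\ln(1+z)|\le2|z|$ for $|z|\le\frac12$. Part (ii) follows from the definition of $G$ and from $M\ge\frac14\ln n$. Since $d_{ij}\ge2f$, these two parts give $\hat d_{ij}\ge f$.

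If $\hat d_{ij}\ge M$, then $w_{ij}\le u$. Otherwise (R) applies, with $e^{4(M-\hat d_{ij})}=L\hat\theta_{ij}^2$. □

**Lemma 8** *Assume (R). If $y$ is a nonrandom tree metric with diameter $Y$, then*
$$E[Q(y)1_G]\le Cun^2(M^2+Y^2)+2\sum_{i<j:\ d_{ij}\le M}w^-(d_{ij})(y_{ij}-d_{ij})^2 .$$

**Proof of Lemma 8** Fix a pair and work on $G$. Put $Z=\sqrt L(\hat\theta_{ij}-\theta_{ij})$, so that $EZ^2\le1$.

Suppose first that $d_{ij}\le M$ and $|\hat\theta_{ij}-\theta_{ij}|\le\theta_{ij}/2$. Then
$$|\hat d_{ij}-d_{ij}|\le\frac{|Z|}{\sqrt L\,\theta_{ij}}\le\frac12,$$
so $w_{ij}\le w^-(d_{ij})$. Since $L\theta_{ij}^2\ge1$, Lemma 7(iii) also gives $w_{ij}\le4AuL\theta_{ij}^2$. Therefore
$$w_{ij}(y_{ij}-\hat d_{ij})^2\le8AuZ^2+2w^-(d_{ij})(y_{ij}-d_{ij})^2 .$$

In every other case $\sqrt L\,|\hat\theta_{ij}|\le1+3|Z|$, and so
$$w_{ij}(y_{ij}-\hat d_{ij})^2\le Au(3+18Z^2)(2M+Y)^2 .$$
Take expectations and sum over pairs. □

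The next lemma uses a randomized version of the representative quartets of Erdős *et al.* [10].

**Lemma 9** *Suppose that $w_{ij}\ge\kappa2^{-\tau_{ij}}$ whenever $\tau_{ij}\le t_n$. If $Q(d)<2^{-12}f^2\kappa$, then the method succeeds.*

**Proof of Lemma 9** Root $T$ at a leaf $r$, and let $o$ be its neighbor. Let each internal vertex choose one of its two children by an independent fair coin. For $v\ne r$, let $a(v)$ be the leaf reached from $v$ by following these choices. Put $a(r)=r$.

Let $v\ne o$ be an internal vertex with children $v',v''$ and sibling $s$. Let $s'$ be the sibling of the parent of $v$, or $r$ if that parent is $o$. Associate with $v$ the quartet
$$a(v')\,a(v'')\mid a(s)\,a(s').$$

These quartets determine $T$. To see this, start with $r$ and the representatives of the two children of $o$, and process the other internal vertices from the top down. Processing $v$ adds one new leaf. In the tree on the earlier leaves, the pendant edge of $a(v)$ ends at the median of $a(v)$, $a(s)$ and $a(s')$. The quartet therefore forces the new leaf to be attached to this edge, as it is in $T$.

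Let $x$ be a tree metric on another topology, and call a pair *bad* if $|x_{ij}-d_{ij}|\ge f/2$. For every outcome of the coins, one of the quartets $ij\mid kl$ is resolved differently in that topology, say as $ik\mid jl$. Then
$$d_{ik}+d_{jl}-d_{ij}-d_{kl}\ge2f,\qquad x_{ik}+x_{jl}-x_{ij}-x_{kl}\le0 ,$$
so this quartet contains a bad pair.

A given pair $i,j$ can occur in a quartet only if $i=a(z)$ and $j=a(z')$ for vertices $z,z'$ at most four edges apart. These vertices lie on the path from $i$ to $j$, on opposite sides of its highest vertex, unless one of them is $r$. There are at most six choices of $z,z'$, and each has probability at most $2^{4-\tau_{ij}}$. Hence
$$\sum_{\text{bad pairs}}2^{7-\tau_{ij}}\ge1 .$$
Pairs with $\tau_{ij}>t_n$ contribute at most $\frac12$ to this sum. It follows that
$$\sum_{i<j}w_{ij}(x_{ij}-d_{ij})^2\ge2^{-10}f^2\kappa>4Q(d).$$
The triangle inequality for the weighted Euclidean norm gives $Q(x)>Q(d)$. □

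**Proof of Theorem 1** Pairs with $\tau_{ij}\le t_n$ are near. On $G$ they satisfy $\hat d_{ij}\le g\tau_{ij}+1$, so Lemma 9 applies with $\kappa=\kappa_n$. Use Lemma 8 with $y=d$ and $Y\le gn$, and then Markov's inequality. □

For Theorem 2 we need sums of weights along a row of the distance matrix. Lemma 10 treats remote pairs and Lemma 11 treats near pairs.

Lemma 10 is also needed for $n$-taxa trees obtained from a caterpillar by replacing some leaves with subtrees. In such a tree, or in $C_n$, a *run* is a set of consecutive unreplaced leaves.

**Lemma 10** *Assume (R). There are numbers $\bar u\in[u/10,2Au]$ and $m\in[M/2,2M]$ such that the following holds with probability $1-o(1)$. For every unreplaced leaf $i$, and every run $J$ that lies on one side of $i$ and consists of leaves remote from $i$,*
$$\Big|\sum_{j\in J}w_{ij}-\bar u|J|\Big|\le un^{2/3},\qquad\Big|\sum_{j\in J}w_{ij}\hat d_{ij}-\bar um|J|\Big|\le uMn^{2/3}.$$

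**Proof of Lemma 10** Let $\hat d(z)$ be the distance estimate when $\hat\theta=z$. Define $\phi_0(z)=w(\hat d(z))$ for $|z|\le2(\ln n)^2/\sqrt L$, and $\phi_0(z)=0$ otherwise. Put $\phi_1=\phi_0\hat d$. As in Lemma 7,
$$\phi_0(z)\le Au(1+Lz^2),\qquad\phi_0\le Cu(\ln n)^4,\qquad\tfrac12M\phi_0\le\phi_1\le2M\phi_0 .$$
On $G$, a remote pair has $w_{ij}=\phi_0(\hat\theta_{ij})$ and $w_{ij}\hat d_{ij}=\phi_1(\hat\theta_{ij})$.

Let $\xi$ be the mean of $L$ independent uniform signs. Define $\bar u=E\phi_0(\xi)$ and $m=E\phi_1(\xi)/\bar u$. By the central limit theorem, $P(1\le\sqrt L\,\xi\le2)>\frac1{10}$ for large $L$, and $\phi_0(\xi)\ge u$ on this event. The stated ranges for $\bar u$ and $m$ follow.

Fix $i$ and $J$. Remove from $J$ any endpoint of the spine and all leaves with $d_{ij}\le M+2\ln n$. Only $O(\ln n)$ leaves are removed, which changes the two differences by $O(u(\ln n)^5)$ and $O(uM(\ln n)^5)$.

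Consider the spine vertices carrying the remaining leaves, in order away from $i$. Multiply the sequence at each of them, site by site, by the sequence at $i$. The products form a Markov chain on $\{-1,1\}^L$. This chain is reversible for the uniform distribution, and its second eigenvalue is $e^{-2g}$ for every $L$.

The initial state has independent coordinates with mean at most $Cn^{-4}/\sqrt L$. By Pinsker's inequality its law is within $O(n^{-4})$ of uniform in total variation. At this cost in probability we may take the chain to be stationary. Each $\hat\theta_{ij}$ then has the law of $\xi$.

Given the chain, the variables $\phi_0(\hat\theta_{ij})$ are independent, because they involve different legs. Their conditional means are a fixed function of the current state. Apply Hoeffding's inequality to the deviations from the conditional means, and the inequality of Section A.1 to the conditional means. A total deviation above $\frac12un^{2/3}$ has probability at most $4\exp(-cn^{1/3}/(\ln n)^8)$. The same argument applies to $\phi_1/M$. A union bound over the at most $n^3$ choices of $i$ and $J$ completes the proof. □

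In $C_n$, call a leaf or spine edge *central* if its position lies between $n/5$ and $4n/5$. Put $d_t=g(t+2)$ and
$$N_0=2\sum_tw(d_t),\qquad N_1=2\sum_td_t\,w(d_t),$$
where the sums run over $t\ge1$ with $d_t\le M-\ln\ln n$.

**Lemma 11** *Let $T=C_n$ and $M\le gn/10$. On $G$, uniformly over central leaves $i$,*
$$\sum_{j\text{ near }i}w_{ij}=(1+o(1))N_0,\qquad\sum_{j\text{ near }i}w_{ij}\hat d_{ij}=(1+o(1))N_1 .$$
*On $G$, the near pairs separated by any central spine edge have total weight at most $CN_1$. Moreover,*
$$N_0\ge c,\qquad N_1\ge cN_0^2,\qquad N_1-3gN_0\ge cN_1.\tag{A.1}$$

**Proof of Lemma 11** Fix a large integer $r$. The terms with $t=|i-j|\le r$ converge to their nominal values, by Lemma 7(i) and the continuity of $w$.

For $t>r$ we have $w(d_{t+1})\le w_{ij}\le w(d_{t-1})$ and $\hat d_{ij}=(1+O(1/r))d_{t\pm1}$. Up to a factor $1+O(1/r)$, each tail sum therefore lies between the nominal sums that start at $r+2$ and at $r$. Since $w$ is nonincreasing, the terms of index $r$ and $r+1$ form an $O(1/r)$ fraction of $N_0$ or $N_1$. Letting $r$ grow proves the first claim.

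A spine edge separates at most $t$ pairs with $|i-j|=t$. The near pairs it separates thus have weight at most $\sum_tt\,w(d_{t-1})\le CN_1$.

For (A.1), first $N_0\ge2w(3g)$. Next, the indices $t\le N_0/(4w(3g))$ supply at most half of $N_0$, which gives $N_1\ge cN_0^2$. Finally, $d_t-3g\ge d_t/4$ for $t\ge2$, and the first term of $N_1$ is at most a constant times the second. □

**Proof of Theorem 2** Let $\varepsilon>0$ be a small constant, to be fixed at the end. The constants $c,C$ and those implicit in $O(\cdot)$ do not depend on $\varepsilon$.

*Step 1: a folded tree has small cost.* Since $I(M)\ge uM^4/8$, the hypothesis gives $M\le(8/K)^{1/4}n$.

Let $y$ be the $q$-fold. At most $qt$ pairs with $|i-j|=t$ straddle a hinge. Each has $d_{ij}\ge gt$ and $|y_{ij}-d_{ij}|\le gt$. Comparison with the integral gives $\sum_{t\le M/g}t^3w^-(gt)\le CI(M)$. By Lemma 8,
$$E[Q(y)1_G]\le Cun^4\big(K^{-1/2}+q^{-2}+q/K\big).$$
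Choose $q$ large and then $K$ large. By Markov's inequality, with probability at least $1-\beta$, the event $G$ and the conclusion of Lemma 10 hold, together with
$$Q(y)\le\varepsilon^2un^4,\qquad M\le\varepsilon n.\tag{A.2}$$

Suppose that the method succeeds on such an outcome. We derive a contradiction. Let $x$ be a minimizer of $Q$. It has the topology of $C_n$, and its interior edges have positive length, since otherwise another topology would attain the same value.

Write $x_{ij}=p_i+p_j+s(i,j)$. Here $p_i$ is the fitted length of leg $i$, with $p_1=p_n=0$, and $s(i,j)$ is the fitted distance from $v_i$ to $v_j$. Put $\rho_{ij}=w_{ij}(x_{ij}-\hat d_{ij})$. Optimality of the edge lengths gives
$$\sum_{i\le k<j}\rho_{ij}=0\qquad(2\le k\le n-2),\tag{A.3}$$
$$\sum_{j\ne i}\rho_{ij}\ge0,\ \text{ with equality if }p_i>0\qquad(1<i<n).\tag{A.4}$$

Define
$$\Omega=N_0+\bar un,\qquad D=N_1+\bar umn,\qquad\mu=D/\Omega\ge3g .$$
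Each leaf is near only $O(\varepsilon n)$ others. Lemmas 10 and 11 therefore show that every central leaf satisfies
$$\sum_jw_{ij}=(1+O(\varepsilon))\Omega,\qquad\sum_jw_{ij}\hat d_{ij}=(1+O(\varepsilon))D.\tag{A.5}$$
Since $x_{ij}\ge p_i$, (A.4) and (A.5) imply $p_i\le2\mu$ for central $i$.

For $n/4\le k\le3n/4$, the near pairs with $i\le k<j$ have $\sum w_{ij}\hat d_{ij}\le CMN_1$. Hence (A.3) and Lemma 10 give
$$\sum_{i\le k<j}w_{ij}x_{ij}\le\bar um\,k(n-k)+C\varepsilon nD.\tag{A.6}$$

*Step 2: the fitted spine is short.* Let $\Lambda=s(\lceil n/4\rceil,\lfloor3n/4\rfloor)$. Pairs with one leaf in each outer quarter have $x_{ij}\ge\Lambda$, and their total weight is at least $cun^2$. Thus $cun^2(\Lambda-2M)_+^2\le Q(x)\le Q(y)$. Using (A.2), and then (A.6), we obtain
$$\Lambda\le C\varepsilon n,\qquad\bar un\Lambda\le CD.\tag{A.7}$$

These bounds imply
$$\Lambda\sqrt\Omega\le C\varepsilon n\mu.\tag{A.8}$$
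Indeed, if $\bar un\le N_0$, then (A.1) gives $\mu\ge N_1/(2N_0)\ge c\sqrt\Omega$, and the first bound in (A.7) applies. If $\bar un>N_0$, the second bound gives $\Lambda\le C\mu$, while $\Omega\le Cn$.

Let $\ell=\lfloor\sqrt\varepsilon\,n\rfloor$. The middle half of the caterpillar contains a block of $3\ell$ consecutive leaves whose fitted spine length $\Lambda'$ satisfies
$$\Lambda'\le C\ell\Lambda/n.\tag{A.9}$$
Let $B$ be the middle $\ell$ leaves of this block, and let $\bar p$ be the mean of $p_i$ over $B$. For small $\varepsilon$, every leaf near a member of $B$ lies in the block.

*Step 3: the fitted legs in $B$ are long.* Fix $k\in B$ and put $z_j=p_j+s(j,k)$. Then $x_{ij}=z_i+z_j$ for $i\le k<j$. By Lemma 10, every leaf has total weight at least $(1-C\varepsilon)\bar u\min(k,n-k)$ to the opposite side of this cut. Since $\max(k,n-k)\le3n/4$, (A.6) gives
$$\bar u\sum_jz_j\le\tfrac34\bar umn+C\varepsilon D.\tag{A.10}$$

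By (A.4) and (A.5),
$$\sum_{i\in B}\sum_{j\ne i}w_{ij}\big(p_i+p_j+s(i,j)\big)\ge(1-C\varepsilon)\ell D .$$
We bound the left side from above in four parts.

- The terms $p_i$ contribute at most $(1+C\varepsilon)\Omega\ell\bar p$.
- The terms $p_j$ from near pairs contribute at most $(1+o(1))N_0(\ell\bar p+CM\mu)$, since only $O(M)$ leaves outside $B$ occur.
- The terms $s(i,j)$ from near pairs contribute at most $CN_1\Lambda'\le C\varepsilon\ell D$. This uses Lemma 11, (A.7) and (A.9).
- For remote pairs, $p_j+s(i,j)\le z_j+\Lambda'$. By Lemma 10, each $j$ has remote weight at most $(1+o(1))\bar u\ell$ to $B$. By (A.7), (A.9) and (A.10), these terms contribute at most $\ell(\frac34\bar umn+C\sqrt\varepsilon D)$.

Divide by $\ell$, and use $\bar p\le2\mu$ and $M/\ell\le C\sqrt\varepsilon$. The result is
$$2\Omega\bar p\ge N_1+\tfrac14\bar umn-C\sqrt\varepsilon D .$$
Now subtract $3g\Omega$ from both sides. By (A.1), and because $m\to\infty$, there is $c_0>0$, independent of $\varepsilon$, such that for small $\varepsilon$
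$$2\bar p\ge3g+c_0\mu.\tag{A.11}$$

*Step 4: long legs can be joined.* Put $\delta=c_0/5$ and $r=\lceil4/\delta\rceil$. Call $i\in B$ *long* if $p_i\ge\delta\mu$. Call a pair $i<k$ of consecutive long leaves *exceptional* if
$$k-i\le r\qquad\text{and}\qquad p_i+p_k\ge\hat d_{ik}+\delta\mu .$$

Given an exceptional pair, write $s=s(i,k)$ and modify the fitted tree in two stages.

First slide leg $i$ along the spine to $v_k$. The distance $x_{ij}$ increases by $s$ for $j<i$, decreases by $s$ for $j\ge k$, and changes by at most $s$ for $i<j<k$. Subtracting two consecutive equations (A.3) gives $\sum_{j<i}\rho_{ij}=\sum_{j>i}\rho_{ij}$. So $Q$ increases by at most
$$4s\sum_{i<j<k}|\rho_{ij}|+s^2\sum_jw_{ij}\le C(s\mu+s^2\Omega).$$
Here we used $|\rho_{ij}|\le C(\mu+s)$ for $i<j<k$, and $\Omega\ge c$.

Next identify the first $\delta\mu/2$ units of legs $i$ and $k$, which now start at the same point. This lowers their distance from $p_i+p_k$ by $\delta\mu$, and changes no other distance. So $Q$ decreases by at least $w_{ik}\delta^2\mu^2\ge c\mu^2$.

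The result is a tree metric, and $x$ is a minimizer. Hence $c\mu^2\le C(s\mu+s^2\Omega)$, which forces $s\ge c\mu/\sqrt\Omega$. Different exceptional pairs span edge-disjoint parts of the spine. By (A.8) and (A.9), there are at most $C\Lambda'\sqrt\Omega/\mu\le C\varepsilon\ell$ of them.

Every other pair $i<k$ of consecutive long leaves satisfies
$$p_i+p_k\le(3g+2\delta\mu)(k-i).$$
For $k-i>r$ this follows from $p_i+p_k\le4\mu$. For $k-i\le r$ it follows from $\hat d_{ik}\le3g(k-i)+o(1)$.

Sum over all pairs of consecutive long leaves, using the bound $4\mu$ for the exceptional ones. Add the first and last long leaves once more, and add twice the leaves that are not long. This gives
$$2\bar p\le3g+4\delta\mu+C\varepsilon\mu+4\mu/\ell .$$
For small $\varepsilon$ and large $n$, this contradicts (A.11). □

**Proof of Theorem 3** Fix $q$, put $b=\lfloor n/q\rfloor$, and let $h$ be the largest integer with $3q2^h\le b/2$. Then $h=\log_2n-O_q(1)$.

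Take a caterpillar $C_N$ with hinges at $v_b,\dots,v_{(q-1)b}$. Replace each leaf at offset $a<h$ from a hinge by a complete rooted binary tree of height $h-a$, with edges of length $g$. This adds at most $3q2^h\le b/2$ leaves. Choose $N\in[n-b/2,n]$ so that the resulting tree $T$ has exactly $n$ leaves.

Let $y$ be obtained by folding the spine at the hinges, with the attached subtrees kept intact. Its diameter is $O(n/q)$.

Here $M=O(\ln n)$, so a pair with $d_{ij}\le M$ involves the neighborhood of at most one hinge. Consider the pairs attached at offsets $a,a'\ge1$ on opposite sides of a hinge. There are $2^{(h-a)_++(h-a')_+}$ of them, and they satisfy
$$d_{ij}\ge g\big(\max(a,h)+\max(a',h)\big),\qquad|y_{ij}-d_{ij}|\le g(a+a')\le2gaa'.$$
The last sum in Lemma 8 is therefore at most
$$Cq\Big(\sum_{a\ge1}a^22^{(h-a)_+}e^{-\lambda g\max(a,h)}\Big)^2\le Cq\,(2e^{-\lambda g})^{2h}\le C_q\,n^{2-2\lambda g/\ln2}.$$
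For the stated $L$,
$$un^4\asymp c_1^{-\lambda/4}n^{2-2\lambda g/\ln2}=o(1).$$
Given $\varepsilon>0$, choose $q$ large and then $c_1$ small. With probability at least $1-\beta$, we then have $G$, the conclusion of Lemma 10, and $Q(y)\le\varepsilon un^4$.

Suppose that a tree metric $x$ on the topology of $T$ has $Q(x)\le Q(y)$. Then $Q(x)=o(1)$, so $x_{ij}=d_{ij}+o(1)$ uniformly over pairs with $\tau_{ij}\le4$. If $i-1,\dots,i+2$ are unreplaced leaves, the fitted length of $v_iv_{i+1}$ is
$$\tfrac12(x_{i-1,i+1}+x_{i,i+2}-x_{i-1,i}-x_{i+1,i+2})=g+o(1).$$
This covers all but $O(q\ln n)$ spine edges.

Hence $x_{ij}-\hat d_{ij}\ge cn$ for unreplaced leaves in opposite outer quarters of the spine. By Lemma 10 these pairs have total weight at least $cun^2$. So $Q(x)\ge cun^4$, with $c$ independent of $\varepsilon$ and $q$. For small $\varepsilon$ this is a contradiction. □

**Proof of Theorem 4** Let $\psi=-\ln w$. The ratio $(\psi(3t/2)-\psi(t))/t$ is unbounded as $t\to\infty$, since otherwise summing a geometric series would give $\psi(t)=O(t)$. Let $t\to\infty$ along a sequence on which this ratio tends to infinity, and put $h=\lfloor t/g\rfloor-3$.

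Take a complete rooted binary tree of height $3h$. Attach a pair of sibling leaves $a,a'$ to its root by one edge. Choose vertices $b,b'$ of depth $h$ on opposite sides of the root, and turn them into leaves by deleting their descendants. Give all edges length $g$. Call $a,a',b,b'$ *special* and the other leaves *ordinary*.

We have $n\asymp2^{3h}$. If $k$ is large and $L=n^k$, all pairs are near. On $G$, the five pairs $aa',ab,ab',a'b,a'b'$ have weight at least $w(t)$. Every other pair containing a special leaf has distance at least $2gh$, and hence weight at most $w(3t/2)$. Since $\ln n\asymp t$, the ratio $w(3t/2)/w(t)$ is eventually smaller than any fixed power of $1/n$.

Let $Q_0$ be the least cost on the ordinary pairs that is attainable with their true topology. Put
$$X=\hat d_{ab}+\hat d_{a'b'}-\hat d_{ab'}-\hat d_{a'b}.$$
The same contrast vanishes for every tree metric $x$ on the topology of $T$. By the Cauchy–Schwarz inequality, every such $x$ has
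$$Q(x)\ge Q_0+w(t)X^2/4 .$$

For a competing tree, join $a$ and $a'$ by a segment of length $\hat d_{aa'}$. Hang $b$ and $b'$ separately from this segment so that their estimated distances to $a$ and $a'$ are matched exactly. This is possible because the required triangle inequalities hold on $G$.

Then attach a tree attaining $Q_0$ at any point. Its edges have length at most $2M$, since shortening a longer edge would lower the cost. The combined tree has diameter $O(Mn)$, so its cost is at most
$$Q_0+Cn^3M^2w(3t/2).$$

On $G$, the number $2X$ is the logarithm of a ratio of positive integers that are at most $L^2$. Thus $X\ne0$ implies $|X|\ge1/(4L^2)$. In that case the competing tree is strictly better for large $n$.

It remains to show that $P(G,\,X=0)\to0$. Condition on the sequences at all vertices other than $a$. We may assume that $\hat\theta_{a'b}>0$, $\hat\theta_{a'b'}>0$ and $\hat\theta_{bb'}\le\frac12$, since $G$ implies these. On $G$, the equation $X=0$ reads
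$$\sum_l\sigma_a(l)\big(\sigma_b(l)\hat\theta_{a'b'}-\sigma_{b'}(l)\hat\theta_{a'b}\big)=0 .$$
There are at least $L/4$ sites where $b$ and $b'$ differ. At these sites the coefficients have a common nonzero absolute value. Condition also on $\sigma_a$ at the other sites. The equation then prescribes the value of a sum of at least $L/4$ independent signs, each with variance $1-e^{-4g}$. By the Berry–Esseen theorem this has probability $O(L^{-1/2})$. □

**Proof of Theorem 5** We first record a bound that does not need (R). On $G$, pairs with $d_{ij}\le M/2$ have $|\hat d_{ij}-d_{ij}|\le\sqrt{6\ln n}\,L^{-1/4}$. All other pairs have $\hat d_{ij}\ge M/2-1$. Hence
$$Q(d)\le6w(f)\,n^2L^{-1/2}\ln n+n^2(2M+gn)^2\,w(M/2-1),\tag{A.12}$$
and the second term can be omitted if $M\ge2gn$.

Suppose that $e^{-Ct}\le w(t)\le e^{-ct}$ for large $t$. Then $\kappa_n\ge n^{-C}$ and $w(M/2-1)\le CL^{-c}$. For a large enough $k$ and every $L\ge n^k$, we have $gt_n\le M-\ln\ln n$, and (A.12) is less than $2^{-12}f^2\kappa_n$. By Lemma 9 the method succeeds on $G$. This proves sufficiency.

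For necessity, Theorem 4 covers an infinite upper limit. The lower limit is nonnegative because $w$ is nonincreasing, so suppose that it is zero.

Fix $\varepsilon\in(0,1)$. There are arbitrarily large $t_0$ with $w(t_0)\ge e^{-\varepsilon t_0}$. Let $M_0$ maximize $e^{4t}w(t)$ on $[f,t_0]$. Then $w(f)e^{4M_0}\ge e^{3t_0}$, so $M_0\ge t_0/2$ for large $t_0$.

Take $L=\lfloor e^{4M_0}\rfloor$ and $n=\lceil e^{\varepsilon M}\rceil$. The choice of $M_0$ gives (R) with $A=2$. Also $t_0/3\le M\le t_0$, so $w(M)\ge e^{-3\varepsilon M}$. Therefore
$$n^4w(M)\ge e^{\varepsilon M},\qquad I(M)\le w(f)M^4,\qquad L\ge n^{3/\varepsilon}.$$
Theorem 2, with $\beta<1-\alpha$, shows that $L^*(n)>n^{3/\varepsilon}$ for infinitely many $n$. Since $\varepsilon$ is arbitrary, $L^*(n)$ has no polynomial bound. □

**Proof of Theorem 6** For the lower bounds, take $\beta<1-\alpha$.

(i) The integral $I(M)$ has order $M^{4-P}$, $\ln M$ or $1$, according as $P<4$, $P=4$ or $P>4$. Theorem 2 therefore applies whenever $M$ is at most $cn$, $cn(\ln n)^{-1/4}$ or $cn^{4/P}$, respectively. This gives the lower bounds.

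For the upper bounds, note that $\kappa_n\ge c$. If $M\ge2gn$, then (A.12) gives $Q(d)=o(1)$ on $G$, and Lemma 9 applies. This settles $P\le4$.

If $P>4$ and $M\ge Kn^{4/P}$ with $K\ge1$, then Theorem 1 bounds the probability of failure by $1/n+CK^{2-P}$. This is below $\alpha$ for large $K$ and $n$.

(ii) Here $u\asymp L^{-\lambda/4}$ and $I(M)\le C$. Theorem 2 gives $L^*(n)\ge cn^{16/\lambda}$. The second term in $\gamma$ is the larger exactly when $\lambda g>\ln2$, and then Theorem 3 gives $L^*(n)\ge cn^\gamma$.

For the upper bound,
$$\kappa_n\ge c\min\big(1,n^{2-2\lambda g/\ln2}\big)=c\,n^{4-\lambda\gamma/4}.$$
Let $L=Kn^\gamma$ with $K\ge1$. Then $gt_n\le M-\ln\ln n$, and Theorem 1 bounds the probability of failure by
$$\frac1n+CK^{-\lambda/4}(1+\ln K)^2 .$$
For large $n$, this is below $\alpha$ for all $K$ beyond a constant. □

### A.1 A concentration inequality for Markov chains

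Lemma 10 uses the following theorem of León and Perron [15]. Let $(X_j)$ be a stationary, ergodic, reversible Markov chain on a finite set, with second largest eigenvalue $\nu\in[0,1)$. If $\phi$ takes values in $[0,1]$ and $a>0$, then
$$P\Big(\Big|\sum_{j=1}^k\big(\phi(X_j)-E\phi(X_j)\big)\Big|\ge a\Big)\le2\exp\Big(-2\,\frac{1-\nu}{1+\nu}\,\frac{a^2}k\Big).$$
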